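\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Sequential Best-Response Control of Friedkin--Johnsen Networks:
Universal Stability, Player Capacity, and Critical Stubbornness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many competing players can take turns controlling a
Friedkin--Johnsen network. A network with at least two agents is called
$p$-stable if one sequential best-response sweep per time step gives a
stable closed loop for every choice of $p$ real influence vectors and
positive penalties. For $p\geq12$, we show that $p$-stability is
equivalent to a one-parameter matrix-norm test. If the network matrix has
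numerical radius $\omega>0$, then $p$-stability holds for
$2\leq p\leq\pi^2/(4\omega)-2\pi$ and fails for
$p\geq\pi^2/(4\omega)+\pi^2/4$, although exact Nash feedback tolerates any
number of players when $\omega<1$. Over doubly stochastic networks, the
critical stubbornness is $1-\sin(\pi/p)$ for $2\leq p\leq8$ and is given
by a different explicit formula for $p\geq10$. For nine players we obtain
close upper and lower bounds. With three or more players, no fixed number
of sweeps per step guarantees stability, even under positive influence.
\end{abstract}

\section{Introduction}

In the Friedkin--Johnsen (FJ) model \cite{FJ}, agents combine DeGroot
averaging \cite{DeGroot} with a stubborn pull toward their starting
opinions; see \cite{PT} for a tutorial. Gentil and Bhaya \cite{GB} study
external players who steer such a network by minimizing one-step
quadratic costs. They prove that sequential best responses (SBR) always
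converge when the network state is frozen. When the state advances after
each sweep, they reduce stability to the spectral radius of an augmented
matrix, which depends on every player's influence vector and penalty.
Their sparse extension \cite{GB2} makes no general stability claim for the
competitive closed loop.

The closest results for the sequential loop come from optimization. When
the network matrix is $aI$, the loop is a multi-block alternating
direction method of multipliers whose multiplier is discounted by $a$. The
undiscounted method can diverge with three blocks \cite{CHYY}. Kong and
Monteiro \cite{KM} analyze a discounted proximal variant for a much wider
class of objectives. For $p$ blocks and a full dual step, their sufficient
condition reads $2pa(1+a)\leq(1-a)^2$, which requires $a<1/(2p)$. Our main
geometric tool, a region bounded by a sinusoidal spiral, is also known. Up
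to scaling and reflection, such regions describe the numerical ranges of
products of projections \cite{SNWKJ} and the range of Bargmann invariants
\cite{ZX}. Here the factors are frequency-dependent resolvents, and they
act in feedback with a nonnormal matrix.

The network may be known when the players' influence vectors and penalties
are not. This leads to three questions. First, which networks remain
stable whoever the $p$ players are? Second, what property of a network
limits their number? Third, how stubborn must the agents be to make
turn-taking safe?

\subsection{Contributions of the Present Work}

As in \cite{GB}, influence vectors may have entries of either sign unless
stated otherwise.
\begin{enumerate}
\item \textbf{An exact test on the network alone.}
For $p\geq12$, stability for all influence vectors and penalties is
equivalent to one norm inequality with a scalar parameter. The condition
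is necessary for all $p\geq3$ (Theorem~\ref{thm:test}).

\item \textbf{A law for the number of players.}
A network of numerical radius $\omega>0$ tolerates $\pi^2/(4\omega)$
players, up to explicit additive constants that do not depend on its size
or topology (Theorem~\ref{thm:capacity}).

\item \textbf{Sharp stubbornness thresholds.}
For doubly stochastic weights, we find the critical stubbornness for every
$p\geq2$ except $p=9$, where we bound it. The extremal instability is a
slow oscillation for $3\leq p\leq8$ and a period-two oscillation for
$p\geq10$ (Theorem~\ref{thm:critical}).

\item \textbf{Failure of repeated sweeps.}
For $p\geq3$ and any fixed number of sweeps per step, positive influence
vectors can destabilize a directed ring whose common stubbornness is below
$1-\sin(\pi/p)$ (Proposition~\ref{prop:ring}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notation and Conventions}

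We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho$ for the
spectral radius, and $q:=p-1$. Angles in $\mathbb C^n$ refer to the real
inner product $\re(x^*y)$. For a unit vector $x$, let $[x,y]$ be the point
of the closed upper half-plane with real part $\re(x^*y)$ and modulus
$\|y\|$. Its argument is the angle between $x$ and $y$, and
\begin{equation}
[x,\alpha x+\beta y]=\alpha+\beta[x,y],
\qquad \alpha\in\mathbb R,\quad\beta\geq0.
\label{eq:affine}
\end{equation}
The product formula for the cosine gives
\begin{equation}
\cos\psi\leq1-4\psi^2/\pi^2,\qquad0\leq\psi\leq\pi/2.
\label{eq:cos}
\end{equation}

\subsection{The One-Sweep Closed Loop}

We use the model of \cite{GB} with $n\geq2$ agents. Let $A=(I-\Theta)W$,
where $W$ is row-stochastic and $\Theta=\operatorname{diag}(\theta_i)$
with $\theta_i\in[0,1]$. The state obeys
\[
x(k+1)=Ax(k)+\Theta x(0)+Bu(k),\qquad B=[\,b_1\ \cdots\ b_p\,].
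\]
Player $m$ chooses the scalar $u_m$ to minimize
$\|x(k+1)-g_m\|^2+\gamma_mu_m^2$, where
$\Gamma:=\operatorname{diag}(\gamma_m)\succ0$. Under one-sweep SBR, the
players start from $u(k-1)$ and respond once each, in the order
$1,\ldots,p$. The goals $g_m$ and the vector $\Theta x(0)$ contribute only
constant terms, which we drop. Player $m$'s update is then
\begin{equation}
\gamma_mu_m(k)+b_m^\top\Bigl(Ax(k)+\sum_{j\leq m}b_ju_j(k)
+\sum_{j>m}b_ju_j(k-1)\Bigr)=0.
\label{eq:sbr}
\end{equation}
We call the vector in parentheses the \emph{predicted state}. Let
$\mathcal A$ be the transition matrix of $(x(k),u(k-1))$, denoted by
$\mathcal A_{\mathrm{SBR}}$ in \cite{GB}.

\begin{definition}[Universal stability]
The matrix $A$ is \emph{$p$-stable} if $\rho(\mathcal A)<1$ for every
$B\in\mathbb R^{n\times p}$ and every diagonal $\Gamma\succ0$.
\end{definition}

A column of $B$ may vanish, so $p$-stability implies $(p-1)$-stability.
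Since $A\geq0$ entrywise, its numerical radius is
\[
\omega:=\max_{\|x\|=1}|x^*Ax|=\lambda_{\max}\bigl((A+A^\top)/2\bigr).
\]

\begin{remark}[Exact feedback has no player limit]
\label{rem:eq}
The eigenvalues of exact Nash feedback solve
$Ax=\lambda(I+B\Gamma^{-1}B^\top)x$ \cite{GB}. Multiplying by $x^*$ gives
$|\lambda|\leq\omega$. Thus $\omega<1$ makes exact feedback stable for all
$p$, $B$, and $\Gamma$.
\end{remark}

\section{The Geometry of a Sequential Sweep}

\subsection{A Product Pencil}

For SBR, the sum $B\Gamma^{-1}B^\top$ is replaced by an ordered product.

\begin{lemma}[Product pencil]
\label{lem:pencil}
Let $C_m:=b_mb_m^\top/\gamma_m$. For $\lambda\notin\{0,1\}$, put
$\zeta=1/\lambda$ and $w=1-\zeta$. Then $\lambda$ is an eigenvalue of
$\mathcal A$ if and only if some $x\neq0$ satisfies
\begin{equation}
(I+wC_1)\cdots(I+wC_p)x=\zeta(I+wA)x.
\label{eq:pencil}
\end{equation}
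If $\omega<1$, then $1$ is not an eigenvalue of $\mathcal A$.
\end{lemma}

\begin{proof}
Write a candidate eigenvector as $(\zeta x,\zeta u)$ and set
$s_m=x-w\sum_{j>m}b_ju_j$. The eigenvalue equations are equivalent to
\[
x=\zeta Ax+Bu,\qquad\gamma_mu_m+b_m^\top s_m=0\quad(1\leq m\leq p).
\]
The second group determines $u_p,\ldots,u_1$ linearly from $s_p=x$ and
gives $s_{m-1}=(I+wC_m)s_m$. Since $s_0=x-wBu$ and $w\neq0$, the first
equation is equivalent to $s_0=\zeta(I+wA)x$. For $\lambda=1$, the same
equations give $Ax=(I+\sum_mC_m)x$ with $x\neq0$, so $\omega\geq1$.
\end{proof}

Define the positively homogeneous function
\[
N(Y):=|Y|\cos^p\frac{\pi-|\arg Y|}{p},\qquad Y\in\mathbb C,
\]
where $\arg Y\in(-\pi,\pi]$ and $N(0)=0$. Put
\[
\kappa_0:=N(1)=\cos^p\frac\pi p,\qquad
K(c):=\cos^p\Bigl(\frac2p\arccos c\Bigr),\quad0\leq c\leq1.
\]
The next lemma eliminates $B$ and $\Gamma$ from the problem.

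\begin{lemma}[Crossing inequality]
\label{lem:crossing}
Let $p\geq2$ and $\omega<1$. If $A$ is not $p$-stable, then there are a
unit vector $x\in\mathbb C^n$ and $\psi\in[0,\pi/2)$ such that, with
$c=\cos\psi$ and $w=2ce^{i\psi}$,
\begin{equation}
N\bigl([x,e^{-i\phi}(I+wA)x]\bigr)>\cos^p\frac{2\psi+\phi}{p}
\label{eq:crossing}
\end{equation}
whenever $\phi\geq0$ and $2\psi+\phi<p\pi/2$. For $\phi=0$, the right side
is $K(c)$.
\end{lemma}

\begin{proof}
Take $B$ and $\Gamma$ with $\rho(\mathcal A)\geq1$. At $B=0$, the matrix
$\mathcal A=\operatorname{diag}(A,0)$ is Schur. After scaling $B$, we may
therefore assume that $\mathcal A$ has an eigenvalue $\lambda$ of modulus
one, and $\lambda\neq1$ by Lemma~\ref{lem:pencil}. Conjugating if
necessary, write $\zeta=-e^{2i\psi}$, so that $w=2ce^{i\psi}$. Let $x$ be
a unit solution of \eqref{eq:pencil}.

Put $\delta=(2\psi+\phi)/p$, $y_0=x$, and
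$y_m=e^{-i\delta}(I+wC_{p+1-m})y_{m-1}$. Then
$y_p=-e^{-i\phi}(I+wA)x$, and
\[
\re(y_{m-1}^*y_m)=\cos\delta\,\|y_{m-1}\|^2
+2c\cos(\psi-\delta)\,y_{m-1}^*C_{p+1-m}y_{m-1}.
\]
The last term is nonnegative because $|\psi-\delta|<\pi/2$. If it vanished
for every $m$, all factors on the left of \eqref{eq:pencil} would fix $x$.
This would give $Ax=\lambda x$, contrary to $\omega<1$. Hence the angles
$\vartheta_m$ between $y_{m-1}$ and $y_m$ lie in $[0,\pi/2)$ and satisfy
\[
\|y_p\|\prod_m\cos\vartheta_m>\cos^p\delta.
\]
The angle $\vartheta$ between $y_0$ and $y_p$ is at most
$\sum_m\vartheta_m$. Concavity of $\log\cos$ therefore bounds the product
by $\cos^p(\vartheta/p)$. Finally,
$\|y_p\|\cos^p(\vartheta/p)=N([x,-y_p])$.
\end{proof}

For $\psi=0$ and real $x$, the argument can be reversed.

\begin{lemma}[Construction of destabilizing players]
\label{lem:construct}
Let $p\geq3$. If $N([x,(I+2A)x])>1$ for a real unit vector $x$, then
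$\mathcal A$ has a real eigenvalue below $-1$ for some $B$ and
$\Gamma\succ0$.
\end{lemma}

\begin{proof}
Choose $\zeta\in(-1,0)$ so close to $-1$ that $y=\zeta(I+wA)x$, with
$w=1-\zeta$, satisfies $\|y\|\cos^p(\vartheta/p)>1$. Here $\vartheta$ is
the angle between $x$ and $y$. In a real plane containing both vectors,
let $y_m$ have norm $\|y\|^{m/p}$ and angle $m\vartheta/p$ from $x$ toward
$y$. Then $y_0=x$, $y_p=y$, and $d_m:=y_m-y_{m-1}$ satisfies
\[
d_m^\top y_{m-1}
=\|y_{m-1}\|^2\bigl(\|y\|^{1/p}\cos(\vartheta/p)-1\bigr)>0.
\]
Set $b_{p+1-m}=d_m$ and $\gamma_{p+1-m}=w\,d_m^\top y_{m-1}$. Then
$(I+wC_{p+1-m})y_{m-1}=y_m$, which proves \eqref{eq:pencil}.
\end{proof}

\subsection{Discs Inscribed in the Spiral Region}

For $p\geq3$ and $0\leq t\leq\pi/p$, define
\begin{equation}
\kappa(t):=\frac{\cos^pt\,\sin qt}{\sin t},\qquad
r(t):=\frac{\sin pt}{\sin t},
\label{eq:kappa}
\end{equation}
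with the limiting values at $t=0$. One has $r(t)=U(\cos t)$, where $U$ is
the Chebyshev polynomial of the second kind of degree $q$, whose largest
zero is $\cos(\pi/p)$. Thus $r$ decreases from $p$ to $0$. Differentiating
the identity $r=\cos qt+\kappa\sec^qt$ gives
\begin{equation}
\kappa'(t)=r'(t)\cos^qt,
\label{eq:derivative}
\end{equation}
so $\kappa$ decreases from $q$ to $\kappa_0$. Let
$\Omega:=\{Y:N(Y)\leq1\}$. Its convexity is known \cite{ZX}; we include
the short proof because the same computation yields the other claims.

\begin{lemma}[Inscribed discs]
\label{lem:discs}
Let $p\geq3$.
\begin{enumerate}
\item The set $\Omega$ is convex and lies in the strip
$-1\leq\re Y\leq1/\kappa_0$. In particular, $N$ is subadditive.
\item Each disc $\{Y:|\kappa(t)Y-1|\leq r(t)\}$ lies in $\Omega$ and meets
its boundary.
\item If $T\in\mathbb R^{n\times n}$ and $[x,Tx]\in\Omega$ for all real
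unit $x$, then $\|\kappa(t)T-I\|\leq r(t)$ for some $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper boundary of $\Omega$ is $Y(t)=-\sec^pt\,e^{-ipt}$ for
$0\leq t\leq\pi/p$, and $Y'(t)=ip\sec^{p+1}t\,e^{-iqt}$. Its real part
increases from $-1$ to $1/\kappa_0$, while its slope $\cot qt$ decreases.
This proves the first claim.

In the coordinates $X=\re Y$ and $V=|Y|^2$, the set $\Omega$ is the part
of the strip where $V\leq\Psi(X)$, with $\Psi(\re Y(t))=\sec^{2p}t$.
Differentiation gives $\Psi'(\re Y(t))=2/\kappa(t)$, so $\Psi$ is
continuously differentiable and strictly convex. Let $L_t$ be its tangent
line at $\re Y(t)$. Since $\kappa(t)Y(t)-1=-r(t)e^{-iqt}$,
\begin{equation}
|\kappa(t)Y-1|\leq r(t)\quad\Longleftrightarrow\quad V\leq L_t(X).
\label{eq:tangent}
\end{equation}
For $0<t<\pi/p$, this disc contains $Y(t)$. It misses both edges of the
strip, where $V\geq X^2=\Psi(X)>L_t(X)$. It therefore lies in the strip,
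and $L_t\leq\Psi$ places it in $\Omega$. The endpoint values of $t$ follow
by continuity.

For the last claim, consider the compact set of pairs
$(x^\top Tx,\|Tx\|^2)$ with $x$ real and $\|x\|=1$. By Brickman's theorem
\cite{Brickman}, two real quadratic forms map the unit sphere of
$\mathbb R^n$ onto a convex set when $n\geq3$. For $n=2$, the image is a
possibly degenerate ellipse. In both cases its upper boundary is the graph
of a concave function $\Upsilon\leq\Psi$. Let $X_0=\re Y(t)$ minimize
$\Psi-\Upsilon$. For $X$ in the domain of $\Upsilon$ and
$X_s=X_0+s(X-X_0)$, $0<s\leq1$,
\[
s\bigl(\Upsilon(X)-\Upsilon(X_0)\bigr)
\leq\Upsilon(X_s)-\Upsilon(X_0)\leq\Psi(X_s)-\Psi(X_0).
\]
Dividing by $s$ and letting $s\downarrow0$ gives $\Upsilon\leq L_t$. Now
apply \eqref{eq:tangent} and \eqref{eq:affine}.
\end{proof}

By homogeneity and the second claim,
\begin{equation}
\Lambda(s):=\max_{|Y-1|\leq s}N(Y)
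\quad\text{satisfies}\quad\Lambda(r(t))=\kappa(t).
\label{eq:Lambda}
\end{equation}
Define
\begin{equation}
\beta_p:=\frac12\min_{0\leq t\leq\pi/p}\bigl|1+(1+i\tan t)^p\bigr|.
\label{eq:beta}
\end{equation}
Then $2\beta_p$ is the distance from $1$ to the boundary of $\Omega$, so
$\Lambda(2\beta_p)=1$. The following inequalities identify the frequency
at which stability is first lost.

\begin{lemma}[Comparison of frequencies]
\label{lem:scalar}
For $p\geq12$, the function $K$ is concave, and hence
$K(c)\geq(1-c)\kappa_0+c$. Moreover,
\begin{equation}
\Lambda(2ac)\leq K(c),\qquad0\leq c\leq1,
\label{eq:scalar}
\end{equation}
holds with $a=\sin(\pi/p)$ for $3\leq p\leq8$ and with $a=\beta_p$ for
$p\geq10$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:scalar}.
\end{proof}

\section{Universal Stability and Player Capacity}

\subsection{The Exact Test}

\begin{theorem}[Characterization of $p$-stable networks]
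\label{thm:test}
Let $A$ be an FJ matrix with $n\geq2$, let $p\geq12$, and let $\kappa$ and
$r$ be given by \eqref{eq:kappa}. Then $A$ is $p$-stable if and only if
\begin{equation}
\bigl\|\kappa(t)(I+2A)-I\bigr\|\leq r(t)
\quad\text{for some }t\in[0,\pi/p].
\label{eq:test}
\end{equation}
For every $p\geq3$, failure of \eqref{eq:test} implies that $\mathcal A$
has a real eigenvalue below $-1$ for some $B$ and $\Gamma\succ0$.
\end{theorem}

\begin{proof}
If \eqref{eq:test} fails, the third claim of Lemma~\ref{lem:discs}
supplies the vector required by Lemma~\ref{lem:construct}.

Now let $p\geq12$ and let \eqref{eq:test} hold with $\kappa=\kappa(t)$ and
$r=r(t)$. Since $\kappa_0$ increases with $p$, we have
$\kappa_0\geq\cos^{12}(\pi/12)>0.659$. Lemma~\ref{lem:discs} gives
$1+2\omega\leq1/\kappa_0$, so $\omega<1$. Suppose that $A$ is not
$p$-stable, and take $x,\psi,c,w$ from Lemma~\ref{lem:crossing}.

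\emph{Case $\kappa\geq1$.} The matrix $(\kappa-1)I+2\kappa e^{i\psi}A$ is
bounded entrywise in modulus by $(\kappa-1)I+2\kappa A$, so its norm is at
most $r$. Hence $Z:=[x,(I+2e^{i\psi}A)x]$ lies in $\Omega$. Subadditivity
and Lemma~\ref{lem:scalar} give
\[
N([x,(I+wA)x])=N(1-c+cZ)\leq(1-c)\kappa_0+c\leq K(c).
\]
This contradicts \eqref{eq:crossing} with $\phi=0$.

\emph{Case $\kappa<1$.} Put $\mu=1/\kappa\in(1,1/\kappa_0]$ and write
$I+2A=\mu I+E$, where $\|E\|\leq r/\kappa$. Define $\varrho\geq1$ and
$\chi\in[0,\psi]$ by $\mu c+i\sin\psi=\varrho e^{i\chi}$, and take
$\phi=\psi-\chi$. Since
$I+wA=e^{i\psi}\bigl((\mu c-i\sin\psi)I+cE\bigr)$,
\[
e^{-i\phi}(I+wA)=(\varrho-\mu c)I+c\,(\mu I+e^{i\chi}E).
\]
The point $[x,(\mu I+e^{i\chi}E)x]$ lies in $\Omega$, and
$\varrho\geq\mu c$. The left side of \eqref{eq:crossing} is thus at most
$\kappa_0(\varrho-\mu c)+c$. To reach a contradiction, it suffices to show
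that
\[
H(\mu):=\cos^p\delta-\kappa_0(\varrho-\mu c)-c\geq0,
\qquad\delta:=\frac{3\psi-\chi}{p}.
\]
Fix $\psi$ and let $\mu$ vary in $[1,1/\kappa_0]$.
Lemma~\ref{lem:scalar} gives $H(1)\geq0$. Also,
$\partial_\mu\varrho=c\cos\chi$ and
$\partial_\mu\chi=-c\sin\chi/\varrho$, so
\[
H'(\mu)=\kappa_0c(1-\cos\chi)
-\frac{c\sin\chi}{\varrho}\cos^q\delta\,\sin\delta
\geq\frac{c\sin\chi}{\varrho}
\Bigl(\frac{\kappa_0\sin\psi}{2}-\delta\Bigr).
\]
Here we used $1-\cos\chi\geq\frac12\sin^2\chi$ and
$\varrho\sin\chi=\sin\psi$. Concavity of $\arctan$ gives
$\chi\geq\psi/\mu\geq\kappa_0\psi$. The last bracket is therefore at least
$\psi\bigl(\kappa_0/\pi-(3-\kappa_0)/p\bigr)$. This is nonnegative because
$3\pi/(p+\pi)<0.623<\kappa_0$.
\end{proof}

\subsection{The Number of Players a Network Tolerates}

\begin{theorem}[Player capacity]
\label{thm:capacity}
Let $A\neq0$ be an FJ matrix with $n\geq2$ and numerical radius $\omega$,
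and let $p\geq2$.
\begin{enumerate}
\item If $p\leq\dfrac{\pi^2}{4\omega}-2\pi$, then $A$ is $p$-stable.
\item If $p\geq\dfrac{\pi^2}{4\omega}+\dfrac{\pi^2}{4}$, then
$\rho(\mathcal A)>1$ for some $B$ and $\Gamma\succ0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first hypothesis implies $\omega<1/2$. Suppose that $A$ is not
$p$-stable and apply Lemma~\ref{lem:crossing} with $\phi=0$. Write
$wA=H_1+iH_2$ with $H_1,H_2$ Hermitian. Both have norm at most
$s:=2c\omega<1$. The vector $y=x+iH_2x+H_1x$ thus satisfies
\[
\|y\|\leq\sqrt{1+s^2}+s\leq e^s,\qquad\re(x^*y)>0.
\]
Write $y=\|y\|(x\cos\epsilon+x_\perp\sin\epsilon)$, where
$0\leq\epsilon<\pi/2$, $\|x_\perp\|=1$, and $\re(x^*x_\perp)=0$. The real
inner product of $y$ with $x\sin\epsilon-x_\perp\cos\epsilon$ is zero.
Since $\re(ix^*H_2x)=0$, this yields $\sin\epsilon\leq s\cos\epsilon+s$.
Hence $\tan(\epsilon/2)\leq s$, and
$\epsilon\leq2s\leq2\cos\psi\leq\pi-2\psi$. Taking logarithms in
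\eqref{eq:crossing} and using \eqref{eq:cos}, we obtain
\[
s>\int_{2\psi}^{\pi-\epsilon}\tan\frac\tau p\,d\tau
\geq\frac{(\pi-\epsilon)^2-4\psi^2}{2p}
\geq\frac{\pi^2c-4\pi s}{2p}.
\]
Thus $4\omega(p+2\pi)>\pi^2$, a contradiction.

For the second claim, put $h=\pi^2/4$. The hypothesis gives $p\geq3$ and
$1+2\omega\geq(p+h)/(p-h)$. With $l_j=1+3^{-2j}+5^{-2j}+\cdots$, we have
\[
\log\frac{p+h}{p-h}=\sum_{j\geq1}\frac{2h^{2j-1}}{(2j-1)p^{2j-1}},
\qquad
\log\frac1{\kappa_0}=\sum_{j\geq1}\frac{4^jl_j}{j\,p^{2j-1}},
\]
where the second series comes from the product formula for the cosine. The
first terms agree. The second coefficients are $2h^3/3>10$ and
$\pi^4/12<9$. For $j\geq3$, one has $h^{2j-1}>1.02\cdot4^j>4^jl_j$. Hence
$1+2\omega>1/\kappa_0$. For a real unit $x$ with $x^\top Ax=\omega$, the
point $[x,(I+2A)x]$ lies outside the strip containing $\Omega$, and
Lemma~\ref{lem:construct} applies.
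\end{proof}

\section{Critical Stubbornness}

\subsection{Slow Instability on a Directed Ring}

A second mechanism uses nearly identical influence vectors. Nearly
parallel columns also occur in the counterexample of \cite{CHYY}. Placing
them at the vertices of a regular polygon and matching the rotation of the
network produces the threshold $\sin(\pi/p)$.

\begin{proposition}[Instability under repeated sweeps]
\label{prop:ring}
Let $p\geq3$, let $W$ be the cyclic shift on $4p$ agents, and let $A=aW$
with $\sin(\pi/p)<a\leq1$. For each $\ell\geq1$, there are an entrywise
positive $B$ and a diagonal $\Gamma\succ0$ for which the loop with $\ell$
sweeps per step, each in the order $1,\ldots,p$, has spectral radius
greater than one.
\end{proposition}

\begin{proof}
Put $\chi=\pi/2-\pi/p=2\pi(p-2)/(4p)$. There is an oriented Fourier plane
$\mathcal P\perp\mathbf1$ on which $W$ rotates by $-\chi$. Let $R$ rotate
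$\mathcal P$ by $2\pi/p$, choose a unit vector $h_0\in\mathcal P$, and set
\[
h_m=R^mh_0,\qquad b_m=\mathbf1/\sqrt{4p}+\eta h_m,\qquad b_0=b_p.
\]
These vectors $b_m$ are positive for small $\eta>0$. They span the
$A$-invariant space
$\mathcal V=\operatorname{span}(\mathbf1)\oplus\mathcal P$.

The transition matrix is continuous in $\Gamma$ at $\Gamma=0$, so it
suffices to treat that case. Player $m$ then applies the orthogonal
projector $P_m$ onto $b_m^\perp$ to the predicted state. With
$T=(P_p\cdots P_1)^\ell$, this gives
\[
x(k+1)=T\bigl[x(k)+A(x(k)-x(k-1))\bigr],\qquad k\geq1.
\]
Every pair $x(0),x(1)\in\mathcal V$ is realized by some $u(0)$. It is thus
enough to find $w$ with $0<|1-w|<1$ for which $I-(1-w)T(I+wA)$ is singular
on the complexification of $\mathcal V\cap b_p^\perp$.

Identify each $\mathcal V\cap b_m^\perp$ with $\mathcal P$ by orthogonal
projection. The map $P_m$ from $\mathcal V\cap b_{m-1}^\perp$ to
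$\mathcal V\cap b_m^\perp$ becomes
\[
I-\frac{\eta^2}{1+\eta^2}h_m(h_m-h_{m-1})^\top.
\]
Since $\sum_{m=1}^ph_mh_m^\top=\frac p2I$ on $\mathcal P$, the map $T$
becomes $I-\eta^2\frac{\ell p}2(I-R)+O(\eta^4)$. For $w=\eta^2\tau$, it
follows that
\[
\eta^{-2}\bigl[I-(1-w)T(I+wA)\bigr]
\longrightarrow\frac{\ell p}{2}(I-R)+\tau(I-aW)|_{\mathcal P}
\]
as $\eta\downarrow0$, locally uniformly in $\tau\in\mathbb C$. The
rotations $R$ and $W$ share an eigenvector with eigenvalues
$e^{2\pi i/p}$ and $e^{-i\chi}$. The limit is therefore singular at
\[
\tau_0=\frac{\ell p\sin(\pi/p)}{a-e^{i\chi}},
\]
and it is nonsingular at $\tau=0$. Since $a>\cos\chi$, we have
$\re\tau_0>0$. Hurwitz's theorem, applied to the determinants, gives
singular points $\tau_\eta\to\tau_0$. For small $\eta$, they satisfy
$0<|1-\eta^2\tau_\eta|<1$.
\end{proof}

For $a<1$, exact Nash feedback is stable on this ring by
Remark~\ref{rem:eq}. Hence no number of sweeps chosen independently of the
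players can safely replace it.

\subsection{The Sharp Threshold}

Let $a_p$ be the supremum of those $a\in[0,1]$ for which $(I-\Theta)W$ is
$p$-stable whenever $W$ is doubly stochastic, of any size $n\geq2$, and
$\min_i\theta_i\geq1-a$. We call $1-a_p$ the \emph{critical stubbornness}.

\begin{theorem}[Critical stubbornness of doubly stochastic networks]
\label{thm:critical}
With $\beta_p$ defined in \eqref{eq:beta},
\[
a_p=\begin{cases}
\sin(\pi/p),&2\leq p\leq8,\\
\beta_p,&p\geq10.
\end{cases}
\]
For $p=9$,
\begin{equation}
\inf_{0<c\leq1}\frac{\Lambda^{-1}(K(c))}{2c}\leq a_9\leq\beta_9.
\label{eq:nine}
\end{equation}
\end{theorem}

\begin{proof}
A doubly stochastic matrix has norm one, so $\omega\leq\|A\|\leq a$. If
$a<1$ and $A$ is not $p$-stable, Lemma~\ref{lem:crossing} gives
$c\in(0,1]$ and a point $Y=[x,(I+wA)x]$ with
\[
|Y-1|\leq2ac,\qquad N(Y)>K(c).
\]
For $p=2$ this is impossible, since
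$N(Y)=\frac12(|Y|-\re Y)\leq\frac14|Y-1|^2\leq c^2=K(c)$. Thus $a_2=1$.
For $p\geq3$ it implies $\Lambda(2ac)>K(c)$. This proves the lower bound
in \eqref{eq:nine}, and Lemma~\ref{lem:scalar} gives the other lower
bounds.

Proposition~\ref{prop:ring} shows that $a_p\leq\sin(\pi/p)$. To obtain
$a_p\leq\beta_p$, take
$A=a\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. As $x$
runs over the real unit circle, $[x,(I+2A)x]$ covers the upper half of the
circle $|Y-1|=2a$. If $a>\beta_p$, this circle is not contained in the
convex set $\Omega$, which is symmetric about the real axis.
Lemma~\ref{lem:construct} then applies.
\end{proof}

\begin{remark}[Few players and nonnegative influence]
Some lower bound on $p$ is needed in Theorem~\ref{thm:test}. For $p=3$,
one has $\beta_3=\sqrt2-\frac12>\sin(\pi/3)$. A ring with $a$ between
these values passes \eqref{eq:test} at $\kappa=1$ but is not $3$-stable.
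Also, the ring construction has positive $B$. Restricting to $B\geq0$
therefore leaves the threshold unchanged for $p\leq8$ and keeps it in
$[a_p,\sin(\pi/p)]$ for larger $p$.
\end{remark}

\section{Numerical Examples}

The values below are evaluations of the preceding formulas. None of the
proofs depends on this section.

\subsection{A Period-Two Orbit with Positive Influence}

Consider
\[
A=\begin{bmatrix}0&0.9\\0.9&0\end{bmatrix},\qquad
B=\begin{bmatrix}8&7&4&2\\1&4&5&7\end{bmatrix},\qquad
\Gamma=\operatorname{diag}(10,10,16,10).
\]
The free network and exact feedback are stable, and frozen SBR converges.
Nevertheless, $x(k+1)=(-1)^k(30,-10)^\top$ and $u(k)=(-1)^k\mathbf1$ solve
the homogeneous one-sweep dynamics. At even $k$, the successive predicted
states are $(4,-42)$, $(18,-34)$, $(26,-24)$, and $(30,-10)$. Their inner
products with $b_1,\ldots,b_4$ are $-10,-10,-16,-10$, as \eqref{eq:sbr}
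requires.

\subsection{Thresholds and the Effect of Topology}

Theorem~\ref{thm:critical} gives the rounded values
\[
\begin{array}{c|ccccccccc}
p&2&3&4&6&8&9&10&12&20\\\hline
a_p&1&0.866&0.707&0.500&0.383&0.340&0.302&0.245&0.138
\end{array}
\]
The two sides of \eqref{eq:nine} are approximately $0.3401$ and $0.3403$.
With six players, the critical stubbornness is exactly one half.

The spectral radius does not determine player capacity. Let every
$\theta_i$ equal $0.95$, so that $\rho(A)=0.05$. For doubly stochastic
$W$, Theorem~\ref{thm:capacity} guarantees $43$-stability. If instead $81$
agents all listen to the first, then $\omega=0.05(1+\sqrt{81})/2=0.25$,
and $13$ players can destabilize the loop.

The exact test also separates networks with the same numerical radius. The
matrices $\frac14I_2$ and
$\frac14\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ both
have $\omega=1/4$. The first is $12$-stable because it passes
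\eqref{eq:test} at $\kappa=2/3$. The second is not, because
$1/4>\beta_{12}$.

\section{Conclusion}

Taking turns limits the number of players that an FJ network can tolerate,
even when exact Nash feedback imposes no limit. Up to additive constants,
that number is $\pi^2/(4\omega)$. For twelve or more players, a
one-parameter norm test decides universal stability. Over doubly
stochastic networks, the worst case changes from a slow rotation to a
period-two oscillation between eight and ten players. We have not
determined the exact value of $a_9$, an exact test for individual networks
with fewer than twelve players, or the sharp threshold under $B\geq0$ for
$p\geq9$.

\appendices
\section{Proof of the Frequency Comparison}
\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Put $c=\cos\psi$ and $\delta=2\psi/p$. Differentiation gives
\[
K'(c)=\frac{2\cos^q\delta\,\sin\delta}{\sin\psi}>0,\qquad
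\frac{d}{dc}\log K'(c)=\frac{J(\psi)}{\sin\psi},
\]
where $J(\psi)=\frac{2q}p\tan\delta-\frac2p\cot\delta+\cot\psi$. Recall
the expansions
\[
\cot\tau=\frac1\tau-\sum_{j\geq1}f_j\tau^{2j-1},\qquad
\tan\tau=\sum_{j\geq1}(4^j-1)f_j\tau^{2j-1},
\]
in which all $f_j>0$, $f_1=1/3$, and $f_2=1/45$. For $p\geq3$ and
$0\leq\psi\leq\pi/2$, they yield
\[
J(\psi)=\sum_{j\geq1}J_j\psi^{2j-1},\qquad J_j=f_j(e_j-1),\qquad
e_j=\bigl(q(4^j-1)+1\bigr)\Bigl(\frac4{p^2}\Bigr)^j.
\]
In particular, $J_1=(12p-8-p^2)/(3p^2)$. Since $e_j\leq q(16/p^2)^j$,
\begin{equation}
J_j<0\qquad\text{for }j\geq2\text{ and }p\geq6.
\label{eq:signs}
\end{equation}

With $\xi=\cos t$ and $s=U(\xi)$, equations \eqref{eq:derivative} and
\eqref{eq:Lambda} give
\begin{equation}
\Lambda'(s)=\xi^q,\qquad\Lambda''(s)=\frac{q\xi^{q-1}}{U'(\xi)}>0.
\label{eq:second}
\end{equation}
The zeros of $U$ and $U'$ are real, symmetric about zero, and at most
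$\cos(\pi/p)$ in modulus. Pairing opposite zeros shows that, for
$\xi>\cos(\pi/p)$, the function $U'(\xi)/\xi^{q-1}$ is nondecreasing and
$\xi U'(\xi)/U(\xi)$ is decreasing. In particular, $\Lambda''$ is
nonincreasing.

\emph{The range $p\geq12$.} All $J_j$ are negative, so $K$ is concave. The
convex function $\Lambda(2\beta_pc)$ agrees with $K$ at $c=0$ and $c=1$.
This proves \eqref{eq:scalar}.

\emph{The cases $p=10,11$.} Here $J_1=1/25$ and $1/121$, respectively, and
$J_2<-1/60<-J_1/6$. By \eqref{eq:signs},
$J\leq J_1(\psi-\psi^3/6)\leq J_1\sin\psi$, so $(\log K')'\leq J_1$.

Let $\kappa(t_*)=1$, so that $2\beta_p=U(\cos t_*)$. Take $t_1=17^\circ$
for $p=10$ and $t_1=16^\circ$ for $p=11$. Then $\kappa(t_1)=0.993\ldots$
and $0.803\ldots$, so $t_*<t_1$. Equation \eqref{eq:second} and the two
monotonicity properties give, for $0\leq c\leq1$,
\[
\frac d{dc}\log\Lambda'(2\beta_pc)
\geq\frac{q\,U(\cos t_*)}{\cos t_*\,U'(\cos t_*)}
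\geq\frac{q}{\cot t_1\,(\cot t_1-p\cot pt_1)}.
\]
The last expression exceeds $0.045$ for $p=10$ and $0.017$ for $p=11$, and
hence exceeds $J_1$. Thus $K'(c)/\Lambda'(2\beta_pc)$ is strictly
decreasing. The difference $K(c)-\Lambda(2\beta_pc)$ vanishes at both
endpoints, and its derivative can change sign only from positive to
negative. It is therefore nonnegative.

\emph{The range $3\leq p\leq8$.} Let $a=\sin(\pi/p)$. The two sides of
\eqref{eq:scalar} have the same value and derivative at $c=0$. Since
$\Lambda''$ is nonincreasing and $U'(\cos(\pi/p))=p/a^2$,
\[
\frac d{dc}\Lambda(2ac)\leq K'(0)(1+\nu_pc),\qquad
\nu_p:=\frac{2q}{p}\sin^2\frac\pi p\,\tan\frac\pi p.
\]
It remains to prove
\begin{equation}
K'(c)\geq K'(0)(1+\nu_pc).
\label{eq:goal}
\end{equation}

For $p=3$, one has $K'(c)=c+\sin\delta/(2\sin\psi)$, $K'(0)=\sqrt3/4$, and
$\nu_3=\sqrt3$. With $u=\cos(\psi/3)\in[\sqrt3/2,1]$, inequality
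\eqref{eq:goal} becomes
\[
4u^3-3u+\frac{4u}{4u^2-1}\geq\sqrt3.
\]
Equality holds at $u=\sqrt3/2$. The derivative of the left side is
$12u^2-3-4(4u^2+1)/(4u^2-1)^2\geq6-4>0$.

For $p=4$, one has $K(c)=(1+c)^2/4$ and $\nu_4=3/4$, so \eqref{eq:goal}
holds.

For $p=5$, the coefficients satisfy $J_1=0.36$, $J_2>0$, $J_3>0$, and
$J_j<0$ for $j\geq4$. Hence $(J(\psi)-J_1\psi)/\psi^6$ is decreasing. It
is positive at $\pi/2$, where $J>0.61$, so $J(\psi)\geq0.36\psi$. By
\eqref{eq:cos},
\[
\log\frac{K'(c)}{K'(0)}=\int_\psi^{\pi/2}J(\tau)\,d\tau
\geq0.18\Bigl(\frac{\pi^2}4-\psi^2\Bigr)\geq0.44c.
\]
Since $\nu_5<0.41$, inequality \eqref{eq:goal} follows.

For $p=6,7,8$, the function $(J(\psi)-\nu_p\sin\psi)/\psi$ is concave in
$\psi^2\in[0,\pi^2/4]$. Indeed, $J/\psi$ is concave in $\psi^2$ by
\eqref{eq:signs}, and $\sin\psi/\psi$ is convex in $\psi^2$ by its
alternating series. The following bounds show that the function is
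positive at both endpoints:
\[
\begin{array}{c|ccc}
p&J_1&J(\pi/2)&\nu_p\\\hline
6&>0.259&>0.384&<0.241\\
7&>0.183&>0.232&<0.156\\
8&=0.125&>0.121&<0.107
\end{array}
\]
Thus $(\log K')'\geq\nu_p$. Integration gives
$K'(c)\geq K'(0)e^{\nu_pc}$, which implies \eqref{eq:goal}.
\end{proof}

\end{document}
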